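# Second-order co-design of min-switching rules for switched linear systems under unpredictable sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a switched linear system with $N$ modes and no state jumps, whose state and feedback matrices are bounded in norm by $L$. Suppose that a continuous-time design achieves a decay rate $\alpha$, certified by a minimum of quadratic forms with eigenvalues in $[1,\kappa]$. The mode and the held input may now be updated only at unpredictable instants, with gaps in $[T_{\min},T]$, $T_{\min}>0$. We prove that a memoryless min-switching rule with finitely many quadratic forms and linear gains achieves the rate
$$\alpha-C\kappa\min\{L^2T,\;NL^3T^2\}$$
whenever this number is positive, where $C$ is an absolute constant. For $\kappa=1$, $N\ge2$, $LT\le1$ and $\alpha\le L/2$, this loss is worst-case optimal up to an absolute factor, even among arbitrary controllers under periodic sampling. For $\kappa=1$ and small $\alpha/L$, the largest sampling interval tolerated by all such systems is therefore of order $\max\{\alpha/L^2,\sqrt{\alpha/(NL^3)}\}$. If the original design satisfies Lyapunov-Metzler inequalities, then so does the sampled-data rule, with a transition matrix that depends on the sampling interval. In general, neither a constant transition matrix nor a bounded number of forms can certify a second-order loss.

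## 1. Introduction

Stabilizing switching laws are usually designed for continuously measured states, from a stable convex combination of the modes [2] or from Lyapunov-Metzler inequalities [3]. They may switch arbitrarily fast, which a networked implementation cannot do. Sampled versions include the steepest-descent rule of [4] and the periodic min-switching rule of [5]. Briat [1] gave sufficient conditions for co-designing a min-type rule and feedback gains when the next sampling instant is unknown. He also left open the use of a Lyapunov-Metzler matrix that depends on the sampling interval. Such conditions test a given range of intervals. They do not say how fast one has to sample, or how much of that requirement is due to unpredictability.

It is known that stabilizability survives sufficiently fast sampling [6, 7]. The closest quantitative estimates are of first order in the step. Sum-up rounding approximates a relaxed trajectory on a given grid with an error linear in the mesh [8]. First-order brackets for the optimal decay rate of positive systems are obtained in [9, 10]. A second-order estimate appears in [11], but it concerns the worst-case exponent, on a uniform grid and under a fixed positive dwell-time. When sampling is unpredictable there is an additional obstacle: the controller commits to a mode without knowing how long it will act, and the resulting timing errors may all have the harmful sign.

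This paper determines the worst-case cost of sampling for switched linear systems without jumps. In the notation of the abstract, Theorem 6 bounds the loss of decay rate by an absolute multiple of $\kappa\min\{L^2T,NL^3T^2\}$. The bound does not depend on the dimensions, on $T_{\min}$, or on how fast the original design switches. Theorem 7 gives a matching lower bound for $\kappa=1$ that already holds for periodic sampling. Over this class, unpredictability thus costs at most a constant factor in the sampling rate. For fixed $N\ge2$ and $L$, the admissible interval is of order $\sqrt\alpha$ as $\alpha\to0$, whereas the steepest-descent rule can fail at intervals of order $\alpha$.

The results also clarify the extension proposed in [1]. A constant Lyapunov-Metzler matrix can lose a fixed amount of decay rate however fast one samples. An interval-dependent matrix of bounded size can lose an amount of order $T$. With no bound on the size, any continuous-time Lyapunov-Metzler design is recovered with a loss of order $T^2$.

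The proof keeps a plan of future mode durations. Before committing to a mode, it reserves a full interval $T$ for that mode by an unbiased exchange with its later occurrences. This exchange adapts the pivotal method of survey sampling [12], also known as dependent rounding [13]. The randomness is removed with a pessimistic estimator [14]. Cancelling errors of exponential products by randomization is familiar from quantum simulation [15, 16], and eliminating controller memory is in the spirit of [17]. The new ingredient is a potential that pays for all the exchanges, however many the sampling sequence forces, at a cost of order $T^2$ per mode.

**Notations.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm and $|\cdot|_1$ for the $\ell_1$-norm. For a symmetric matrix $Q$, we set $Q[X]:=\operatorname{tr}(X^\top QX)$. The vector of ones is $\mathbf 1$, the unit vectors are $\mathbf e_a$, and $y_+:=\max\{y,0\}$. The letter $C$ denotes positive absolute constants that may change between occurrences.

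## 2. Problem formulation and motivations

The system is
$$\dot x(t)=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad \sigma\in\{1,\dots,N\}.\tag{1}$$
The sampling instants satisfy $t_0=0$ and $t_{k+1}-t_k\in[T_{\min},T]$, where $0<T_{\min}\le T$. Both $\sigma$ and $u$ are constant on $(t_k,t_{k+1}]$ and are chosen at $t_k$, without knowledge of $t_{k+1}$. This is the sampled-data switched co-design problem of [1, Section 2].

A *min-switching rule* is a finite list of matrices $Q_q\succ0$, modes $\mu_q$ and gains $\hat K_q$, $q=1,\dots,M$. At $t_k$ it selects
$$q\in\operatorname*{arg\,min}_{r}\;x(t_k)^\top Q_rx(t_k),\qquad \sigma=\mu_q,\qquad u=\hat K_qx(t_k).\tag{2}$$
Ties are broken arbitrarily, and several indices may share a mode. The rule uses neither a clock nor memory. After an interval of length $\theta$, the state has been multiplied by
$$\Psi_q(\theta):=e^{A_{\mu_q}\theta}+\int_0^\theta e^{A_{\mu_q}s}\,ds\,B_{\mu_q}\hat K_q .$$
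The *Lyapunov-Metzler conditions with rate $\beta$* are
$$\Psi_q(\theta)^\top\Big(\sum_{r=1}^M\pi_{rq}(\theta)Q_r\Big)\Psi_q(\theta)\preceq e^{-2\beta\theta}Q_q\tag{3}$$
for all $q$ and all $\theta\in[T_{\min},T]$. Here $\Pi(\theta)=[\pi_{rq}(\theta)]$ is nonnegative and $\mathbf 1^\top\Pi(\theta)=\mathbf 1^\top$. For systems without inputs or jumps, the conditions of [1, Section 4] are (3) for some $\beta>0$, with one form per mode and a constant $\Pi$.

The benchmark is a continuous-time design $u=K_\sigma x$ with unrestricted switching. Put
$$F_i:=A_i+B_iK_i,\qquad L\ge\max_i\big(\|A_i\|+\|B_iK_i\|\big),\qquad \Delta:=\min\{L^2T,\;NL^3T^2\}.$$
Let $\Phi_\sigma(t)$ be the transition matrix of $\dot x=F_\sigma x$. Infima over $\sigma$ are taken over all piecewise constant signals, so sliding motions are included as limits.

**Definition 1.** Let $\alpha>0$, $\kappa\ge1$ and $p\in\{1,n\}$. A nonempty compact set $\mathcal P$ of symmetric matrices with $I\preceq P\preceq\kappa I$ is an *$(\alpha,\kappa)$-certificate of width $p$* if $V(X):=\min_{P\in\mathcal P}P[X]$ satisfies
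$$\inf_\sigma V(\Phi_\sigma(t)X)\le e^{-2\alpha t}V(X)\qquad\text{for all }t\ge0,\ X\in\mathbb R^{n\times p}.\tag{4}$$

Width $1$ says that $V$ is a control Lyapunov function with rate $\alpha$. Width $n$ is stronger. Since $|\Phi_\sigma(t)X|\ge e^{-Lt}|X|$, letting $t\to\infty$ in (4) shows that $\alpha\le L$.

**Problem 2.** Given a continuous-time design with an $(\alpha,\kappa)$-certificate, determine how much of the rate $\alpha$ can be retained under unpredictable sampling, and whether a rule of the form (2) retains it.

The usual designs all provide certificates.

**Proposition 3.**

(a) If $\min_ix^\top F_ix\le-\alpha|x|^2$ for all $x$, then $\{I\}$ is an $(\alpha,1)$-certificate of width $1$.

(b) If a convex combination $\bar F$ of the $F_i$ satisfies $\bar F+\bar F^\top\preceq-2\alpha I$, then $\{I\}$ is an $(\alpha,1)$-certificate of width $n$.

(c) Suppose that $I\preceq P_i\preceq\kappa I$ and $F_i^\top P_i+P_iF_i+\sum_j\lambda_{ji}P_j\preceq-2\alpha P_i$ for all $i$, where $[\lambda_{ji}]$ is Metzler with zero column sums. Then $\{P_1,\dots,P_N\}$ is an $(\alpha,\kappa)$-certificate of width $n$.

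(d) If, for some $b>0$, $\inf_\sigma|\Phi_\sigma(b)x|\le e^{-\alpha b}|x|$ for all $x$, then there is an $(\alpha,\kappa)$-certificate of width $1$ for some $\kappa$.

*Proof:* For (a), hold a minimizing mode over steps whose length tends to zero. Statement (b) follows from the Lie-Trotter formula.

For (c), let $\sigma$ be the Markov chain with rates $\lambda_{ji}$ from $i$ to $j$, started at an index that minimizes $P_i[X]$. Dynkin's formula gives $\mathbb E\,P_{\sigma(t)}[\Phi_\sigma(t)X]\le e^{-2\alpha t}V(X)$, which implies (4).

For (d), let $\mathcal P$ be a suitable multiple of the closure of
$$\{e^{2\alpha s}\Phi_\sigma(s)^\top\Phi_\sigma(s):0\le s\le b,\ \sigma\text{ piecewise constant}\}.$$
Take a pair $(s,\sigma)$ that nearly attains $V(x)$. Extend the signal by nearly optimal blocks of length $b$ until its length lies in $[t,t+b]$. The part after time $t$ is a candidate in the minimum defining $V(\Phi_\sigma(t)x)$, and this gives (4). ◇

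By (d), every exponentially stabilizing design has a certificate for each rate below its own.

## 3. Results for sampled-data switched systems

### 3.1 Preliminaries

Fix *slots* $1,\dots,\nu$, a partition $\mathcal C$ of the slots into *classes*, and a vector $\eta\in\mathbb R^\nu_{\ge0}$. A *plan* is a vector $\tau\in\mathbb R_{\ge0}^\nu$ of durations. The *head* of a nonzero plan is its first slot $a$ with $\tau_a>0$. The plan is *ready* if $\tau_a\ge T$. In that case the head can absorb any sampling interval, and a *run* of length $\theta\in(0,T]$ replaces $\tau$ by $\tau-\theta\mathbf e_a$.

For a class $c$ and a slot $\ell$, define
$$s_{c,\ell}(\tau):=\sum_{j\in c,\ j\le\ell}\tau_j,\qquad w_{c,\ell}(\tau):=\begin{cases}\eta_\ell,&\ell\in c,\\ \eta_\ell+\tau_\ell,&\ell\notin c.\end{cases}$$
The potential is
$$R(\tau):=\sum_{c\in\mathcal C}\sum_{\ell=1}^\nu w_{c,\ell}(\tau)\,U(s_{c,\ell}(\tau)),\qquad U(s):=T^2-(T-s)_+^2 .$$
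It is nondecreasing in each coordinate. Since $0\le U(s)\le\min\{T^2,2Ts\}$, it satisfies
$$0\le R(\tau)\le(|\eta|_1+|\tau|_1)\min\{\#\mathcal C\cdot T^2,\;2T|\tau|_1\}.\tag{5}$$

Now let $\tau\neq0$ be a plan that is not ready. Let $a$ be its head, $c$ the class of $a$, and $r:=\tau_a\in(0,T)$. Set
$$D_\ell:=\begin{cases}0,&0\le\ell<a,\\(T-s_{c,\ell}(\tau))_+,&a\le\ell\le\nu,\end{cases}\qquad d_\ell:=D_\ell-D_{\ell-1}.$$
Let $\xi$ equal $1$ with probability $r/T$, and $-r/(T-r)$ otherwise. Then $\mathbb E\xi=0$. The *pivot* replaces $\tau$ by $\tau+\xi d$. It either fills the head using the next slots of the same class, or empties the head into those slots. The total duration of the class changes only if it is below $T$.

**Lemma 4.** The vector $d$ is supported in $c$, and both outcomes of the pivot are plans. One is ready, and the other vanishes on $1,\dots,a$. In both, the total duration of $c$ is at most $\max\{s_{c,\nu}(\tau),T\}$. Moreover,
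$$\mathbb E\,R(\tau+\xi d)=R(\tau)-\mathbb E[\xi^2]\sum_\ell w_{c,\ell}(\tau)D_\ell^2.\tag{6}$$

*Proof:* We have $d_a=T-r$, and $d_\ell=0$ if $\ell<a$ or $\ell\notin c$. For $\ell>a$ we have $-\tau_\ell\le d_\ell\le0$. Also, $s_{c,\ell}(\tau+\xi d)=s_{c,\ell}(\tau)+\xi D_\ell$. These facts give every assertion except (6).

For a class $c'\ne c$, the sums $s_{c',\ell}$ do not change and the weights $w_{c',\ell}$ are affine in $\xi$. The mean contribution of $c'$ to $R$ is therefore unchanged.

For the class $c$, the weights do not change. Terms with $D_\ell=0$ are unaffected. If $D_\ell>0$, then $\xi\le1$ gives
$$U(s_{c,\ell}+\xi D_\ell)=T^2-(1-\xi)^2D_\ell^2,$$
whose mean is $U(s_{c,\ell})-\mathbb E[\xi^2]D_\ell^2$. ◇

The decrease in (6) has the same form as the error that a pivot causes in a product of exponentials. To see this, suppose that $|\eta|_1\le2$ and that square matrices $G_{c,\ell}$ satisfy
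$$G_{c,\nu+1}=0,\qquad\|G_{c,\ell}\|\le4,\qquad\|G_{c,\ell+1}-G_{c,\ell}\|\le4\eta_\ell\tag{7}$$
for all $c\in\mathcal C$ and $1\le\ell\le\nu$. Write $G_\ell:=G_{c,\ell}$ for the class $c$ that contains $\ell$, and
$$W(\tau):=e^{\tau_\nu G_\nu}\cdots e^{\tau_1G_1}.$$

**Lemma 5.** Let $\tau$ be a plan with $|\tau|_1\le2$. Let $d$ be any vector supported in one class $c$, with partial sums $D_\ell$. Then, for every symmetric $S$,
$$\Big\|\frac{d^2}{d\xi^2}\,W(\tau+\xi d)^\top S\,W(\tau+\xi d)\Big|_{\xi=0}\Big\|\le C\|S\|\sum_\ell w_{c,\ell}(\tau)D_\ell^2 .$$

*Proof:* Write $w_\ell=w_{c,\ell}(\tau)$ and define
$$Z_\ell(y):=e^{-yG_{c,\ell+1}}e^{\tau_\ell G_\ell}e^{yG_{c,\ell}}.$$
For each $\ell$, either $d_\ell=0$ or $G_\ell=G_{c,\ell}$. Merging adjacent exponentials therefore gives
$$W(\tau+\xi d)=Z_\nu(\xi D_\nu)\cdots Z_1(\xi D_1).$$
The derivatives of the factors are
$$Z_\ell'(0)=[e^{\tau_\ell G_\ell},G_{c,\ell}]+(G_{c,\ell}-G_{c,\ell+1})e^{\tau_\ell G_\ell},\qquad Z_\ell''(0)=Z_\ell'(0)G_{c,\ell}-G_{c,\ell+1}Z_\ell'(0).$$
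The commutator vanishes if $\ell\in c$. Otherwise its norm is at most $32\tau_\ell e^{4\tau_\ell}$. Hence
$$\|Z_\ell(0)\|\le e^{4\tau_\ell},\qquad\|Z_\ell'(0)\|\le32w_\ell e^{4\tau_\ell},\qquad\|Z_\ell''(0)\|\le256w_\ell e^{4\tau_\ell}.$$
At $\xi=0$, the product rule gives $\|W\|\le e^8$ and
$$\|W'\|\le C\sum_\ell w_\ell|D_\ell|,\qquad\|W''\|\le C\sum_\ell w_\ell D_\ell^2+C\Big(\sum_\ell w_\ell|D_\ell|\Big)^2 .$$
Since $\sum_\ell w_\ell\le4$, the Cauchy-Schwarz inequality gives $(\sum_\ell w_\ell|D_\ell|)^2\le4\sum_\ell w_\ell D_\ell^2$. The derivative to be estimated has norm at most $2\|S\|(\|W\|\|W''\|+\|W'\|^2)$, and the result follows. ◇

### 3.2 Main results

**Theorem 6.** There is an absolute constant $C_0\ge1$ with the following property. Let $0<T_{\min}\le T$. Assume that the continuous-time design has an $(\alpha,\kappa)$-certificate of width $p\in\{1,n\}$, and that
$$\beta:=\alpha-C_0\,\kappa\min\{L^2T,\;NL^3T^2\}>0 .$$
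Then there is a min-switching rule (2) for which the following statements hold.

(a) For every sampling sequence with $t_{k+1}-t_k\in[T_{\min},T]$ and every initial state,
$$|x(t)|\le C_0\sqrt\kappa\,e^{-\beta t}|x(0)|,\qquad t\ge0 .$$

(b) If $p=n$, the rule satisfies the conditions (3) with a matrix $\Pi(\theta)$ that is polynomial in $\theta$.

*Proof:* Rescale time so that $L=1$. Then $\alpha\le1$ and $\kappa\Delta<1/C_0\le1$, which forces $T<1$. Absolute constants $C_1,C_2,C_3$ are fixed below, independently of $C_0$, and we take $C_0\ge C_2+C_3+2$. Put
$$\gamma:=\alpha-C_3\kappa\Delta\in(0,1].$$

**Step 1. Plans attached to a continuous-time signal.** A *reference* consists of times $0=v_1<\dots<v_{\nu+1}=1$, modes $i_1,\dots,i_\nu$ and a matrix $P\in\mathcal P$. Let $\sigma$ equal $i_\ell$ on $(v_\ell,v_{\ell+1}]$, and write $Y(t):=\Phi_\sigma(t)$. On $[0,1]$, the matrices $Y$, $Y^{-1}$ and $\dot Y$ have norm at most $e$.

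The initial plan is $\tau^0_\ell:=v_{\ell+1}-v_\ell$. Set $\eta_\ell:=\tau_\ell^0$ for $\ell<\nu$, and $\eta_\nu:=1$. If $NT\le1$, let each class consist of all slots with a given mode. If $NT>1$, let each slot be its own class. For a class $c$ with mode $i$, define
$$G_{c,\ell}:=\gamma I+\begin{bmatrix}A_i&B_iK_iY(v_\ell)\\0&0\end{bmatrix},\qquad1\le\ell\le\nu .$$
With $G_{c,\nu+1}=0$, these matrices satisfy (7).

Call a plan *reachable* if it can be obtained from $\tau^0$ by finitely many runs and pivot outcomes. Every reachable plan satisfies
$$|\tau|_1\le2,\qquad R(\tau)\le16\Delta.\tag{8}$$
Indeed, by Lemma 4, no class ever exceeds its initial total by more than $T$. If $NT\le1$, this gives $|\tau|_1\le1+NT\le2$. If $NT>1$, only the head is ever modified, so $|\tau|_1\le1+T\le2$. The bound on $R$ follows from (5), since $\Delta=NT^2$ in the first case and $\Delta=T$ in the second.

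**Step 2. A quadratic form for each plan.** Define a symmetric matrix $S$ by
$$S[\operatorname{col}(x,y)]:=x^\top Px+|x-Y(1)y|^2 .$$
Then $C^{-1}I\preceq S\preceq C\kappa I$. For a reachable plan, put
$$H(\tau):=W(\tau)^\top SW(\tau)+C_1\kappa R(\tau)I .$$

Consider a pivot of $\tau$. The segment between its two outcomes consists of plans of total duration at most $2$, and the weights $w_{c,\ell}$ are constant on it. Lemma 5 and Taylor's formula, together with $\mathbb E\xi=0$, show that the mean increase of $W^\top SW$ is at most
$$C\kappa\,\mathbb E[\xi^2]\sum_\ell w_{c,\ell}D_\ell^2\;I .$$
Choose $C_1$ to be this constant $C$. By (6),
$$\mathbb E\,H(\tau+\xi d)\preceq H(\tau).\tag{9}$$
From (8) and $\|W(\tau)^{\pm1}\|\le e^8$ we also get
$$C^{-1}I\preceq H(\tau)\preceq C\kappa I.\tag{10}$$

Next, let $\tau$ be ready with head $a$, and let $\tau'=\tau-\theta\mathbf e_a$ with $0<\theta\le T$. Then $W(\tau')e^{\theta G_a}=W(\tau)$ and $R(\tau')\le R(\tau)$. Consequently,
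$$e^{\theta G_a^\top}H(\tau')e^{\theta G_a}\preceq H(\tau)+16C_1\kappa\Delta(e^{8\theta}-1)I\preceq e^{2C_2\kappa\Delta\theta}H(\tau).\tag{11}$$
The last inequality holds for an absolute constant $C_2$, by (10) and $\theta\le1$.

**Step 3. Starting a plan.** We claim that every nonzero $X\in\mathbb R^{n\times p}$ has a reference with
$$H(\tau^0)[\operatorname{col}(X,X)]<V(X).\tag{12}$$
We have $W(\tau^0)\operatorname{col}(X,X)=e^\gamma\operatorname{col}(\tilde X(1),X)$, where $\tilde X(0)=X$ and
$$\dot{\tilde X}=A_\sigma\tilde X+B_\sigma K_\sigma Y(v_\ell)X\qquad\text{on }(v_\ell,v_{\ell+1}).$$
The function $Y(t)X$ solves the same equation with $Y(t)$ in place of $Y(v_\ell)$. If the slots are subdivided without changing $\sigma$, then $\tilde X(1)\to Y(1)X$ as the mesh tends to zero. The bound (8) is unaffected.

By (4) at $t=1$, the infimum over references of the left side of (12) is therefore at most
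$$\big(e^{-2C_3\kappa\Delta}+16C_1\kappa\Delta\big)V(X).$$
Since $e^{-2y}\le1-y/2$ on $[0,1]$, the choice $C_3=33C_1$ proves (12).

**Step 4. Removing the randomness.** Let $\hat V(X)$ be the infimum of $H(\tau)[\operatorname{col}(X,X')]$ over all references, all their reachable ready plans, and all $X'\in\mathbb R^{n\times p}$. We claim that
$$\hat V(X)\le H(\tau)[\operatorname{col}(X,X')]\tag{13}$$
for every reachable plan, whether ready or not.

By (9), one outcome of each pivot does not increase the right side. Keep choosing such an outcome. By Lemma 4, after at most $\nu$ pivots the plan is ready or zero. At the zero plan, the value is $S[\operatorname{col}(X,X')]\ge V(X)$.

First apply this procedure to the plan in (12). It cannot end at zero, so it ends at a ready plan. This proves $\hat V(X)\le V(X)$, which is also clear for $X=0$. Now apply the procedure to an arbitrary reachable plan. Either ending gives (13).

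**Step 5. Removing the memory.** Fix a reachable ready plan $\tau$ with head $a$. Partition $H(\tau)$ into $n\times n$ blocks, and set
$$\Gamma:=-H_{22}^{-1}H_{21},\qquad Q:=H_{11}+H_{12}\Gamma,\qquad\mu:=i_a,\qquad\hat K:=K_{i_a}Y(v_a)\Gamma .$$
Then
$$Q[X]=\min_{X'}H(\tau)[\operatorname{col}(X,X')]=H(\tau)[\operatorname{col}(X,\Gamma X)].$$
Thus $\hat V$ is the infimum of all the forms $Q$ obtained in this way. If $\Psi(\theta)$ is the sampled transition matrix of $(\mu,\hat K)$, then
$$e^{\theta G_a}\operatorname{col}(X,\Gamma X)=e^{\gamma\theta}\operatorname{col}(\Psi(\theta)X,\Gamma X).$$
Applying (13) to $\tau-\theta\mathbf e_a$, and then (11), gives
$$\hat V(\Psi(\theta)X)\le e^{-2(\gamma-C_2\kappa\Delta)\theta}\,Q[X],\qquad0<\theta\le T.\tag{14}$$

By (10), the family of all these matrices $Q$ is bounded and uniformly positive definite. It therefore has a finite subfamily $Q_1,\dots,Q_M$ such that every member $Q$ satisfies $Q_r\preceq e^{2\kappa\Delta T_{\min}}Q$ for some $r$. Keep a mode and a gain attached to each selected matrix. This is the required rule.

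Put $\beta':=\alpha-(C_2+C_3+1)\kappa\Delta>\beta$. Then (14) yields
$$\min_rQ_r[\Psi_q(\theta)X]\le e^{-2\beta'\theta}Q_q[X]\tag{15}$$
for all $q$, all $X\in\mathbb R^{n\times p}$ and all $\theta\in[T_{\min},T]$.

**Proof of (a).** Inequality (15) holds for vectors, by adding zero columns if $p=n$. Along the closed loop, it gives
$$\min_qQ_q[x(t_k)]\le C\kappa e^{-2\beta t_k}|x(0)|^2 .$$
For the index $q$ selected at $t_k$, (10) gives $|\operatorname{col}(x(t_k),\Gamma_qx(t_k))|^2\le C\,Q_q[x(t_k)]$. Since $\|G_a\|\le4$ and $T<1$, it follows that $|x(t)|^2\le C\,Q_q[x(t_k)]$ on $[t_k,t_{k+1}]$. As $\beta T\le1$, statement (a) holds once $C_0$ is large enough.

**Proof of (b).** Fix $q$ and $\theta$. When $p=n$, the matrices $Z=XX^\top$ range over the whole positive semidefinite cone. With $\pi$ ranging over probability vectors, (15) reads
$$\max_{Z\succeq0,\ \operatorname{tr}Z=1}\ \min_\pi\ \operatorname{tr}\Big(Z\Big(\sum_r\pi_r\Psi_q(\theta)^\top Q_r\Psi_q(\theta)-e^{-2\beta'\theta}Q_q\Big)\Big)\le0 .$$
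The minimax theorem gives a single $\pi$ for which the inner matrix is negative semidefinite.

Since $\beta'>\beta$, this $\pi$ satisfies (3) strictly on a neighbourhood of $\theta$. A partition of unity gives a continuous $\Pi(\theta)$ that satisfies (3) strictly on $[T_{\min},T]$. Its Bernstein polynomials on this interval are nonnegative, have unit column sums and converge uniformly. One of them therefore satisfies (3). ◇

## 4. Optimality of the results

### 4.1 Arbitrary controllers

The next result shows that neither the order $T^2$ nor the factor $N$ can be improved. It is an analogue, for decay rates, of the order-two barrier for splitting methods with positive steps [18].

**Theorem 7.** Let $c_0:=1/(216^2e)$. For all $N\ge2$, $0<\alpha\le L/2$ and $0<T\le1/L$, there is a system (1) with $B_i=0$, $n<4N$ and $\|A_i\|\le L$ such that:

(a) $\{I\}$ is an $(\alpha,1)$-certificate of width $n$;

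(b) for $x(0)=\mathbf 1$ and every switching signal that is constant on the intervals $(kT,(k+1)T]$,
$$\liminf_{t\to\infty}\frac1t\log|x(t)|\ge-\alpha+c_0\min\{L^2T,\;NL^3T^2\}.$$

*Proof:* Put $h:=LT/6\le1/6$ and $N':=\min\{N,\lfloor1/h\rfloor\}\ge2$. Take $N'$ columns of a Sylvester-Hadamard matrix whose order lies in $[N',2N')$. List the resulting rows and their negatives as $\omega^1,\dots,\omega^n\in\{\pm1\}^{N'}$. Then $n<4N$ and $\frac1n\sum_j\omega^j(\omega^j)^\top=I$.

For $i\le N'$, define
$$\Lambda_i:=\operatorname*{diag}_j\Big(\omega_i^j-\frac1{N'}\sum_{i'}\omega^j_{i'}\Big),\qquad\Omega:=\frac1n\mathbf 1\mathbf 1^\top,\qquad A_i:=-\alpha I+\frac L6(\Omega-I+\Lambda_i).$$
Let any remaining modes be copies of $A_1$. Since $\|\Omega-I\|=1$ and $\|\Lambda_i\|\le2$, we have $\|A_i\|\le L$.

**Proof of (a).** The matrices $\Lambda_i$ sum to zero. The average of $A_1,\dots,A_{N'}$ is therefore symmetric and at most $-\alpha I$, and Proposition 3(b) applies.

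**Proof of (b).** Remove the term $-\alpha I$ and rescale time by $L/6$. The system becomes $\dot x=(\Omega-I+\Lambda_\sigma)x$, with sampling period $h$.

For an interval $J$ of length $l$, let $f_i(J)$ be the time spent in mode $i$ during $J$, minus $l/N'$. Define
$$\phi(J):=\frac1n\operatorname{tr}\exp\int_J\Lambda_{\sigma(s)}\,ds=\frac1n\sum_j\cosh\big(f(J)^\top\omega^j\big).$$
Then $\phi(J)\ge1+|f(J)|^2/2$. If $l\le1$, then $|f(J)|\le1$, and so $\log\phi(J)\ge|f(J)|^2/3$.

Expand the solution in powers of $\Omega$ by variation of constants. For diagonal $Z$ we have $\Omega Z\Omega=(\frac1n\operatorname{tr}Z)\Omega$. This gives
$$z(t):=\frac1n\mathbf 1^\top x(t)=\mathbb E\prod_J\phi(J),$$
where $J$ runs over the pieces into which a Poisson process of unit rate cuts $[0,t]$. Pairs of consecutive Poisson points $(s,s+l)$ have intensity $e^{-l}\,ds\,dl$. Jensen's inequality and $\log\phi\ge0$ yield
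$$\log z(t)\ge\frac1{3e}\int_0^{t-1}\!\!\int_0^1|f([s,s+l])|^2\,dl\,ds.\tag{16}$$

We show that the inner integral is at least $N'h^2/72$.

Suppose first that $N'\ge3$. All but at most two modes are active in $[s,s+l]$ for an integer multiple of $h$. Hence
$$|f([s,s+l])|^2\ge(N'-2)\operatorname{dist}(l/N',h\mathbb Z)^2 .$$
As a function of $l$, the squared distance has period $N'h\le1$ and mean $h^2/12$. Complete periods cover at least half of $[0,1]$. The integral is thus at least $(N'-2)h^2/24\ge N'h^2/72$.

If $N'=2$, then $f_2=-f_1$, and $f_1$ is affine in $l$ with slope $\pm1/2$ on each sampling interval. Each complete interval contributes at least $h^3/24$. There are at least $1/h-2\ge2/(3h)$ of them, so the integral is at least $h^2/36=N'h^2/72$.

By (16), the growth rate of $z$ is at least $N'h^2/(216e)$. Finally, $N'h^2\ge\min\{Nh^2,h/2\}\ge\Delta/(36L)$. Returning to the original time scale proves (b). ◇

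Fix $\rho\in(0,1]$ and take $T_{\min}=\rho T$, so that $\rho=1$ is periodic sampling. Consider all systems, of any dimension, that have $N$ modes and a continuous-time design with bound $L$ and an $(\alpha,1)$-certificate. Let $T^\star$ be the supremum of those $\bar T$ for which each of these systems can be stabilized for every $T\le\bar T$.

**Corollary 8.** Let $N\ge2$ and $0<\alpha<c_0L$. Then, for every $\rho\in(0,1]$,
$$\frac{T_0}{C_0}\le T^\star\le\frac{T_0}{c_0},\qquad T_0:=\max\Big\{\frac\alpha{L^2},\ \sqrt{\frac{\alpha}{NL^3}}\Big\}.$$
The lower bound is achieved by min-switching rules, and the upper bound holds for all controllers.

*Proof:* The function $\Delta(T)$ is continuous and increasing, $\Delta(T)/T$ is nondecreasing, and $\Delta(T_0)=\alpha$. Hence Theorem 6 applies when $T<T_0/C_0$.

The solution $T_1$ of $c_0\Delta(T_1)=\alpha$ satisfies $T_1\le T_0/c_0$. It also satisfies $T_1<1/L$, because $\Delta(1/L)=L$. For $T\in(T_1,1/L]$, Theorem 7 provides a system that cannot be stabilized. ◇

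### 4.2 Lyapunov-Metzler conditions

Theorem 6(b) lets $\Pi$ depend on $\theta$ and allows more forms than modes. Both freedoms are needed. Consider the two modes, without inputs,
$$A_{1,2}=-\alpha I\pm a\operatorname{diag}(1,-1),\qquad0<\alpha\le a.\tag{17}$$
They admit the bound $L=2a$ and, by Proposition 3(b), an $(\alpha,1)$-certificate of width $2$.

**Proposition 9.** Suppose that (3) holds for the system (17), with $M$ forms and rate $\beta$. Then
$$\alpha-\beta\ge\frac1{2T}\log\cosh\frac{a(T-T_{\min})}M .$$
If $\Pi$ is constant, then, whatever the value of $M$,
$$\alpha-\beta\ge a\,\frac{T-T_{\min}}{T+T_{\min}} .$$

*Proof:* Put $\delta:=\alpha-\beta$. Write the two diagonal entries of $Q_r$ as $g_re^{\pm2y_r}$, and choose $q$ that minimizes $g_q$. Let $\epsilon\in\{\pm1\}$ be the sign of the mode $\mu_q$ in (17). The diagonal entries of (3) imply
$$\sum_r\pi_{rq}(\theta)\,e^{\pm2(y_r-y_q+\epsilon a\theta)}\le e^{2\delta\theta}.\tag{18}$$

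As $\theta$ varies, $y_q-\epsilon a\theta$ covers a closed interval of length $a(T-T_{\min})$. Some point of that interval is at distance at least $a(T-T_{\min})/(2M)$ from every $y_r$. Averaging the two inequalities (18) at the corresponding $\theta$ gives
$$\cosh\frac{a(T-T_{\min})}{M}\le e^{2\delta\theta},$$
which proves the first bound.

If $\Pi$ is constant, then $\bar y:=\sum_r\pi_{rq}y_r$ does not depend on $\theta$. Jensen's inequality turns (18) into $|\bar y-y_q+\epsilon a\theta|\le\delta\theta$. Comparing $\theta=T_{\min}$ with $\theta=T$ proves the second bound. ◇

Take $T_{\min}=T/2$ and $\alpha\le a/3$. Then no constant $\Pi$ certifies stability, however small $T$ is. For $aT\le1$, an interval-dependent $\Pi$ loses at least $a^2T/(24M^2)$. A second-order loss in (3) thus requires $M$ to grow at least like $(aT)^{-1/2}$.

## 5. Examples

### 5.1 Example 1. The steepest-descent rule is of first order

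Consider the sampled rule $\sigma\in\arg\min_ix(t_k)^\top A_ix(t_k)$, which is of the type studied in [4], with
$$A_1=-\alpha I+\begin{bmatrix}0&0\\1&0\end{bmatrix},\qquad A_2=-\alpha I+\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad0<\alpha\le1/18 .$$
Proposition 3(a) applies with $L=2$. Let $T\le1$ and $T_{\min}=T/2$.

At $x=(1,-T/3)^\top$ the rule selects mode 1. After an interval of length $T$, the state is $e^{-\alpha T}(1,2T/3)^\top$, and the rule selects mode 2. Let the next interval have length
$$\arctan(2T/3)+\arctan(T/3)\in[T/2,T].$$
The state then returns to its initial ray. Its squared norm has been multiplied by at least
$$e^{-4\alpha T}\,\frac{9+4T^2}{9+T^2}\ge\exp\Big(\frac{3T^2}{13}-4\alpha T\Big).$$
Repeating the cycle makes the state diverge when $18\alpha\le T\le1$. No analysis of this rule can therefore give a guarantee of order $\sqrt\alpha$ over the class in Corollary 8.

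### 5.2 Example 2. The optimal rate of positive systems

For positive systems with irreducible modes, the benchmark can be the optimal continuous-time rate itself. This is the quantity for which [9, 10] give first-order brackets.

**Corollary 10.** Let $B_i=0$, let every $A_i$ be an irreducible Metzler matrix, and suppose that
$$\alpha^\star:=-\lim_{t\to\infty}\frac1t\log\inf_\sigma\|\Phi_\sigma(t)\|>0 .$$
There is a constant $C_A$, depending only on the modes, such that a min-switching rule achieves the rate $\alpha^\star-C_AT^2$ whenever this number is positive and $0<T_{\min}\le T$.

*Proof:* By Theorem 6, it suffices to find a certificate with rate $\alpha^\star$. Add $\alpha^\star I$ to every mode, and write $\asymp$ for equality up to positive factors that depend only on the modes.

By [10, Lemma 2.4], the entries of $\Phi_\sigma(1)$ have a positive lower bound that is uniform in $\sigma$. Hence, for any transition matrix $\Phi$, the entries of $\Phi\mathbf 1$ are comparable with each other, as are those of $\Phi^\top\mathbf 1$. It follows that
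$$\mathbf 1^\top\Phi_\sigma(t,0)\mathbf 1\asymp\big(\mathbf 1^\top\Phi_\sigma(t,s)\mathbf 1\big)\big(\mathbf 1^\top\Phi_\sigma(s,0)\mathbf 1\big),\qquad0\le s\le t.\tag{19}$$
Thus $\zeta(t):=\inf_\sigma\mathbf 1^\top\Phi_\sigma(t)\mathbf 1$ satisfies $\zeta(t+s)\asymp\zeta(t)\zeta(s)$. Its exponential growth rate is zero, so Fekete's lemma gives $\zeta\asymp1$.

For each $b>0$, choose a signal with $\mathbf 1^\top\Phi_\sigma(b)\mathbf 1\le2\zeta(b)$. Put $y(s):=\Phi_\sigma(s,0)\mathbf 1$ and $v(s):=\Phi_\sigma(b,s)^\top\mathbf 1$. By (19) and $\zeta\asymp1$, all their entries are $\asymp1$. Define
$$P_b(s):=\operatorname*{diag}_j\big(v_j(s)/y_j(s)\big).$$
For $\Phi=\Phi_\sigma(t,s)$ with $s\le t\le b$, the Cauchy-Schwarz inequality gives
$$(\Phi x)_j^2\le y_j(t)\sum_k\Phi_{jk}\,x_k^2/y_k(s).$$
Multiplying by $v_j(t)/y_j(t)$ and summing over $j$ gives $\Phi^\top P_b(t)\Phi\preceq P_b(s)$.

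Let $\mathcal P$ be the set of limit points of $P_b(s)$ as $b-s\to\infty$. It is nonempty, compact and uniformly positive definite. Given $P\in\mathcal P$ and $t\ge0$, pass to a sequence along which $P_b(s)\to P$ and $P_b(s+t)\to P'\in\mathcal P$. The last matrix inequality then gives $\inf_\sigma P'[\Phi_\sigma(t)X]\le P[X]$. After undoing the shift and rescaling $\mathcal P$, this is (4) with rate $\alpha^\star$. ◇

The exponent $2$ cannot be improved. For $N=2$, the system in Theorem 7 does not depend on $T$ and has irreducible Metzler modes. It has $\alpha^\star=\alpha$, because $z(t)\ge1$ for every signal.

## 6. Conclusion

For switched linear systems without jumps, min-switching rules reproduce the decay rate of any certified continuous-time design to second order in the largest sampling interval, even when sampling is unpredictable. For $\kappa=1$, the worst-case loss and the admissible sampling interval are determined up to absolute constants in the stated parameter ranges. Interval-dependent Lyapunov-Metzler conditions reach this accuracy whenever the continuous-time design satisfies Lyapunov-Metzler inequalities.

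The constants have not been optimized, and the factor $\kappa$ is not shown to be optimal. The number of forms comes from a compactness argument and may be very large. Finding the smallest sufficient number, and treating state jumps, remain open.
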